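\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Idx}{\textsc{Index}}
\newcommand{\Rei}{\textsc{Reinvest}}
\newcommand{\BLR}{\textsc{BL-Reinvest}}
\allowdisplaybreaks

\title{What Is a Best-Answer Label Worth?\\
Ballooning Bandits with and without Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a ballooning multi-armed bandit (BL-MAB), new arms keep arriving during $T$ rounds, as answers do on a question and answer forum. Small regret requires information about when the best arm arrives. It has been proposed to estimate this from past questions, which presupposes that someone has labelled their best answers. We ask how much these labels are worth. An algorithm receives $m$ labels, plays $n$ further questions with bandit feedback, and is compared with an oracle that knows the entire arrival distribution. We prove that, whenever $\max\{m,n\}\ge\sqrt T$, the optimal ratio of the two regrets is
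\[
\Theta\Big(\max\Big\{1,\ \min\big\{(T/m)^{1/2},\ (T^{3/2}/n)^{1/4}\big\}\Big\}\Big),
\]
with no logarithmic factors. Matching the oracle up to a constant therefore takes order $T$ labelled questions or order $T^{3/2}$ unlabelled ones. For $\sqrt T\le m\le T$, it takes order $m^2/\sqrt T$ unlabelled questions to replace $m$ labels. Our label-free algorithm needs no gap between the arms and never has to identify a best arm. It rests on an inequality for an index policy: if the regret is large, the best arm receives a large share of the pulls per unit of its exploration bonus. The same algorithm gives an improved gap-free bound for meta-learning stochastic bandits on a fixed set of arms.
\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem, a learner repeatedly pulls one of several arms and observes a random reward from that arm alone \cite{LS20}. Ghalme, Dhamal, Jain, Gujar and Narahari \cite{GDJGN} introduced the ballooning variant (BL-MAB), in which an arm may be added in every round and the learner competes with the best arm present. They showed that the worst-case regret is linear in the horizon $T$. They also showed that it becomes sub-linear under a known tail bound on $X$, the arrival time of the best arm, whatever the other arms do.

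Knowledge about $X$ is thus the resource that makes the problem tractable, and it has to come from somewhere. In \cite[Section 7.1]{GDJGN} it comes from independent samples of $X$ taken from earlier instances. We call such a sample a \emph{label}. Running a bandit algorithm does not produce labels. With $T$ arms and $T$ pulls, an algorithm with small regret must leave most arms untouched, and it cannot reliably rank the arms that it does try. This paper determines how much is lost when the labels are missing.

\subsection{Motivation}

The main application in \cite{GDJGN} is a question and answer forum. A question is a BL-MAB instance, its answers are the arms, and displaying an answer is a pull. To label a question, a moderator has to read every answer, including those never displayed. Unlabelled questions come with the ordinary operation of the forum. A platform that considers paying for labels needs to know how many unlabelled questions would do the same job.

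We measure both kinds of data against an oracle that knows the whole distribution of $X$. Such an oracle can exploit spikes in the distribution, and the review data in \cite[Section 7.2]{GDJGN} show that posting activity does sometimes have spikes. A tail bound cannot express this information. For example, if $X$ is equally likely to be $1$ or $\lceil\sqrt T\rceil$, our results show that the oracle's regret has order $\sqrt T$. Now spread the second half of the mass uniformly over $\{2,\dots,\lceil\sqrt T\rceil\}$. The best arm arrives earlier than before, yet the regret rises to order $T^{3/4}$.

\subsection{Our Contributions}

\begin{itemize}
\item We determine, up to absolute constants, the optimal ratio to the oracle with $m$ labels and $n$ unlabelled questions, provided $\max\{m,n\}\ge\sqrt T$ (Theorem~\ref{thm:main}). Below this threshold we determine it up to a factor $\sqrt{\ln T}$.
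\item We give an algorithm, \BLR, that attains the optimal label-free rate. It allows ties and arbitrarily small gaps, and the questions may be chosen adaptively (Theorem~\ref{thm:blr}).
\item We show that revealing the label after each question reduces the number of questions needed for a constant ratio from order $T^{3/2}$ to order $T$ (Theorem~\ref{thm:hindsight}).
\item For $n$ stochastic bandit tasks of length $L$ on $K$ fixed arms, where arm $j$ is best with frequency $p_j$, we obtain total regret $O(n\sum_j\sqrt{Lp_j}+KL)$ with no gap assumption (Theorem~\ref{thm:fixed}). The overhead $KL$ does not grow with $n$.
\end{itemize}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:prelim} collects the tools for the upper bounds, which are proved in Section~\ref{sec:alg}. Section~\ref{sec:ext} contains two extensions. Sections~\ref{sec:related} and~\ref{sec:discussion} discuss related work and open problems.

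\section{The Model}\label{sec:model}

A \emph{question} lasts $T$ rounds. Arm $j\in[T]=\{1,\dots,T\}$ becomes available in round $j$. Its rewards are independent draws from a distribution on $[0,1]$ whose mean $q_j$ is its \emph{quality}. Sparser arrivals are covered by inserting a copy of arm $1$ in each round without an arrival. If $i_t\le t$ is the arm pulled in round $t$, the regret on the question is
\[
\E\sum_{t=1}^T\Big(\max_{j\le t}q_j-q_{i_t}\Big).
\]
Each question has a \emph{label} $X\in\arg\max_jq_j$. We allow ties for convenience. Our lower bounds use Bernoulli rewards, so lowering the other tied qualities by an arbitrarily small amount makes $X$ unique and changes these bounds arbitrarily little.

An \emph{arrival law} is a probability vector $p=(p_j)_{j\in[T]}$. Let $\cP(p)$ be the set of distributions over questions under which $X$ has law $p$. The regret of the oracle is
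\[
V(p)=\inf_{A}\ \sup_{P\in\cP(p)}\ \big(\text{regret of algorithm $A$ on one question drawn from }P\big).
\]
We call $p$ \emph{non-degenerate} if $\max_jp_j\le1/2$. This excludes laws such as $X\equiv1$, for which the oracle has no regret and a ratio would be meaningless.

In the learning problem, $m+n$ questions are drawn independently from an unknown $P$. The algorithm receives the labels of the first $m$, which form the \emph{archive}. It then plays the other $n$ \emph{live} questions one after another and sees only the rewards of its own pulls. Here $m\ge0$ and $n\ge1$, and the algorithm knows $T$, $m$ and $n$. Let $\Reg_A(P)$ be its total regret on the live questions. We study
\[
\rho^\star(T,m,n)=\inf_A\ \sup_{p\text{ non-degenerate}}\ \sup_{P\in\cP(p)}\ \frac{\Reg_A(P)}{n\,V(p)} .
\]

The denominator will turn out to have the order of $n\Psi(p)$, where
\[
\Psi(p)=\E X+\sum_{j=1}^T\psi(Tp_j),\qquad \psi(x)=\min\{x,\sqrt x\}.
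\]
The first term is the cost of waiting for the best arm, and the second is the cost of finding it. The function $\psi$ is increasing, concave and subadditive, so
\begin{equation}\label{eq:floor}
\Psi(p)\ge\sum_j\psi(Tp_j)\ge\psi(T)=\sqrt T .
\end{equation}
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $T$ exceeds an absolute constant. We set $1/0=\infty$.

\section{Lower Bounds on Regret}\label{sec:lower}

\subsection{Known Arrival Law}

We first bound the regret of the oracle. Step 2 below is a Bayesian form of the construction of Lattimore \cite{Lat15}.

\begin{theorem}\label{thm:oraclelower}
For every non-degenerate $p$ there is a $P\in\cP(p)$ such that every algorithm, even one that knows $P$, has regret at least $c\,\Psi(p)$ on a question drawn from $P$.
\end{theorem}

\begin{proof}
We treat the two terms of $\Psi$ separately and then mix the constructions. In each of them $X$ is drawn from $p$ and the rewards are Bernoulli.

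\medskip\noindent\textbf{Step 1 (waiting).}
Give arm $X$ quality $1$. Give arm $1$ quality $1/2$ if $X\ne1$, and give all other arms quality $0$. If $X=x\ge6$, then with probability $1/2$ also give quality $1$ to a uniformly random arm in $D_x=\{2,\dots,\lfloor x/2\rfloor\}$, called the decoy. Note that $|D_x|\ge x/4$.

Condition on $X=x\ge6$. Let $f$ be the expected fraction of $D_x$ pulled before round $x$ when there is no decoy. Each such pull costs $1/2$. A run with a decoy agrees with the run without it until the decoy is pulled. So with probability $1-f$ the decoy is not pulled before round $x$, and then at least $x/2$ rounds cost at least $1/2$ each. The conditional regret is at least
\[
\frac12\cdot\frac{f|D_x|}{2}+\frac12\cdot\frac{(1-f)x}{4}\ge\frac{x}{16}.
\]
Hence this construction forces regret at least $(\E X-6)_+/16$.

\medskip\noindent\textbf{Step 2 (finding).}
Let $G\subseteq\{2,\dots,\lfloor T/4\rfloor\}$ have mass at most $3/4$, and put $\Delta_j=\min\{1/4,(Tp_j)^{-1/2}\}$. Arms outside $G$ have quality $1/2$. An arm $j\in G$ has quality $1/2+\Delta_j$ if $X=j$, and $1/2-\Delta_j$ otherwise. Write $\Prb_0$ for the law of the run given $X\notin G$, write $\Prb_j$ for its law given $X=j$, and let $N_j$ count the pulls of arm $j$. Fix $j\in G$ with $p_j>0$.

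If $\E_0N_j\ge1/(128\Delta_j^2)$, then the pulls of $j$ on the event $X\notin G$ contribute at least $1/(512\Delta_j)$ to the regret.

Otherwise, $\Delta_j^2\ge1/T$ and Markov's inequality give $\Prb_0(N_j\ge T/4)\le1/4$. By the chain rule, $\mathrm{KL}(\Prb_0\|\Prb_j)\le16\Delta_j^2\,\E_0N_j\le1/8$. Pinsker's inequality then gives $\Prb_j(N_j<T/4)\ge1/2$. When $X=j$ and $N_j<T/4$, at least $T/2$ rounds cost at least $\Delta_j$ each. So the event $X=j$ contributes at least $p_jT\Delta_j/4$.

Both contributions are at least $\psi(Tp_j)/512$, and different arms account for disjoint parts of the regret. The regret is therefore at least $\sum_{j\in G}\psi(Tp_j)/512$.

\medskip\noindent\textbf{Step 3 (mixing).}
Split $\{2,\dots,\lfloor T/4\rfloor\}$ into two sets by adding each arm in turn to the lighter one. Their masses differ by at most $1/2$, so both are at most $3/4$. Let $P$ be the uniform mixture of the construction of Step 1 and the two resulting constructions of Step 2.

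Put $\Sigma=\sum_{2\le j\le T/4}\psi(Tp_j)$. We have $\sum_{j>T/4}\psi(Tp_j)\le4\E X$. Since $p_1\le1/2$, subadditivity gives $\psi(Tp_1)\le\sum_{j\ge2}\psi(Tp_j)$. Thus $\Psi(p)\le9\E X+2\Sigma$, and the regret under $P$ is at least
\[
\frac13\Big(\frac{(\E X-6)_+}{16}+\frac{\Sigma}{512}\Big)\ge\frac{\Psi(p)-54}{3072}.
\]
The theorem follows from \eqref{eq:floor}.
\end{proof}

\subsection{Unknown Arrival Law}

We now hide many small spikes among the arrival times. Divide the arms $3,\dots,2+dg$ into $d$ groups of $g$ arms. Let $u=(u_1,\dots,u_d)$ select one arm from each group, and let $\varepsilon\le1/(2d)$. Under the distribution $P_u$, rewards are Bernoulli and arms $1$ and $2$ have quality $1/2$. A question is of exactly one of the following types.
\begin{itemize}
\item For each $a\in[d]$, with probability $\varepsilon$ it is \emph{hot in group $a$}. Then $X=u_a$ and this arm has quality $1$.
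\item With probability $1-d\varepsilon$ it is \emph{quiet}. Then $X$ is uniform on $\{1,2\}$.
\end{itemize}
All other arms have quality $0$. A label exposes $u_a$ with probability $\varepsilon$, whereas a blind pull in group $a$ does so with probability $\varepsilon/g$.

\begin{lemma}\label{lem:spikes}
Suppose that $2+dg\le T/2$, that $1/T\le\varepsilon\le1/(2d)$, and that
\[
m\varepsilon\le\frac18,\qquad T\varepsilon\le\frac g{16},\qquad nT\varepsilon^2\le\frac g{16}.
\]
If $u$ is uniformly random, then every algorithm satisfies $\E_u\,\Reg_A(P_u)\ge ndT\varepsilon/64$.
\end{lemma}

\begin{proof}
Let $Z_a$ count the pulls in group $a$ that return $0$. Let $F_a$ count the live questions that are hot in group $a$ and in which $u_a$ is never pulled. Each pull of the first kind costs at least $1/2$. Each question of the second kind costs at least $T/4$, because $u_a$ arrives by round $T/2$. The regret is therefore at least $\frac12\sum_a\E\Gamma_a$, where $\Gamma_a=Z_a/2+TF_a/4$. We fix $a$ and show that $\E\Gamma_a\ge nT\varepsilon/32$.

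\medskip\noindent\textbf{Step 1 (a coupling).}
Generate the $m+n$ questions in two stages. In the first stage, a question is hot in each group $a'\ne a$ with probability $\varepsilon$, and is quiet otherwise. In the second stage, each quiet question is independently \emph{switched} to being hot in group $a$, with probability
\[
\varepsilon'=\frac{\varepsilon}{1-(d-1)\varepsilon}\in[\varepsilon,2\varepsilon].
\]
The resulting questions are independent draws from $P_u$.

Run the algorithm on the first-stage questions, with the same internal randomness and the same rewards for arms $1$ and $2$ as in the real run. Call this the \emph{reference run}. Condition on it and on the first stage. The arm $u_a$ and the switching coins are independent of this information.

A \emph{probe} is a pair consisting of a live question and an arm of group $a$ that the reference run pulls in that question. Put $M=\lceil nT\varepsilon\rceil\le2nT\varepsilon$, and list the first $M$ probes, or all of them if there are fewer. Let $\mathcal E$ be the event that no archived question is switched and that no listed probe consists of a switched question and the arm $u_a$. Then
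\[
\Prb(\mathcal E^c)\le2m\varepsilon+2M\varepsilon/g\le1/2 .
\]
On $\mathcal E$, the real run agrees with the reference run up to and including the $M$th probe. If there are fewer than $M$ probes, the runs agree throughout.

\medskip\noindent\textbf{Step 2 (two cases).}
If there are at least $M$ probes, then $Z_a\ge M$ on $\mathcal E$. The conditional mean of $\Gamma_a$ is then at least $nT\varepsilon/4$.

Suppose that there are fewer than $M$ probes, with $M_\ell$ of them in question $\ell$. Let $n'$ be the number of live questions that are quiet after the first stage. Given that such a question $\ell$ is switched, the same union bound shows that $\mathcal E$ has probability at least $1/2-M_\ell/g$. On $\mathcal E$ this question is counted by $F_a$. Since $M/g\le n/8$, the conditional mean of $F_a$ is at least $\varepsilon'(n'/2-n/8)_+$.

In both cases the conditional mean of $\Gamma_a$ is at least $(T\varepsilon/4)(n'/2-n/8)$. As $\E n'\ge n/2$, we obtain $\E\Gamma_a\ge nT\varepsilon/32$.
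\end{proof}

\begin{theorem}\label{thm:lower}
Let $\rho_0=\min\{T^{1/4},(T/m)^{1/2},(T^{3/2}/n)^{1/4}\}$. For every algorithm $A$ there are a non-degenerate $p$ and a $P\in\cP(p)$ with
\[
\Reg_A(P)\ge c\,\max\{1,\rho_0\}\,n\,\Psi(p).
\]
\end{theorem}

\begin{proof}
For a fixed $P$, each live question is independent of everything seen before it. Theorem~\ref{thm:oraclelower} therefore settles the case $\rho_0<24$. Otherwise put
\[
\rho=\rho_0/6\ge4,\qquad d=\lfloor\sqrt T/\rho\rfloor,\qquad g=\lfloor\sqrt T\rfloor,\qquad\varepsilon=\rho^2/T .
\]
Then $dg\le T/\rho\le T/4$ and $d\varepsilon\le\rho/\sqrt T\le1/2$. Moreover $m\varepsilon\le1/36$, $T\varepsilon\le\sqrt T/36$ and $nT\varepsilon^2\le\sqrt T/6^4$. Since $g\ge\sqrt T/2$, Lemma~\ref{lem:spikes} applies. Since $d\ge\sqrt T/(2\rho)$, it gives
\[
\E_u\,\Reg_A(P_u)\ge n\rho\sqrt T/128 .
\]
For every $u$, the arrival law $p$ of $P_u$ is non-degenerate. It satisfies $\E X\le2+d\varepsilon\cdot dg\le2+\sqrt T$ and $\sum_j\psi(Tp_j)\le2\sqrt T+d\rho\le3\sqrt T$. Hence $\Psi(p)\le5\sqrt T$, and the theorem follows.
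\end{proof}

\section{Preliminaries}\label{sec:prelim}

\subsection{Epochs}

Put $T_i=\lceil T/2^i\rceil$. For each $i\ge0$ with $T_i\ge2$, \emph{epoch} $i$ consists of the rounds $T_{i+1}+1,\dots,T_i$ and has length $L_i=\lfloor T_i/2\rfloor$. The epochs cover every round except the first, which has no regret.

\begin{property}\label{prop:epochs}
Arms $1,\dots,L_i$ are available throughout epoch $i$. For every $x>0$, the epochs with $L_i<x$ contain at most $3x$ rounds in total, and
\[
\sum_i\psi(L_ix)\le4\psi(Tx),\qquad\sum_i\sqrt{L_i}\le4\sqrt T,\qquad\sum_iL_i^2\le2T^2 .
\]
\end{property}

The proofs of all properties in this section are in Appendix~\ref{app:proofs}.

\subsection{An Index Policy with Random Bonuses}

Our algorithms replace each observed reward $y$ by a Bernoulli variable with mean $(1+2y)/4$. This is a variant of the rounding in \cite{AG12}. It preserves the best arms and halves all differences between qualities, so it costs a factor $2$ in the regret. In the analysis of our algorithms we therefore assume that \emph{rewards are Bernoulli with means in $[1/4,3/4]$}. The purpose is to bound their variance from below.

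The policy $\Idx(w,b)$ plays $b$ rounds on $K$ available arms, given weights $w\in[0,\infty)^K$. We write $\|w\|=\sum_jw_j$. The policy draws independent bonuses $B_j\sim\mathrm{Poisson}(w_j)$. Let $Y_j(s)$ be the sum of the first $s$ rewards of arm $j$. After $s$ pulls, the index of this arm is
\[
U_j(s)=\begin{cases}(Y_j(s)+B_j)/s&\text{if }B_j\ge1,\\0&\text{if }B_j=0.\end{cases}
\]
In each round the policy pulls an arm with the largest index. Bonuses that decay like $1/s$ were used by Simchi-Levi, Zheng and Zhu \cite{SZZ22}. Exploring different arms by different amounts is the idea behind Unbalanced MOSS \cite{Lat15}.

Think of an infinite reward sequence for each arm as drawn in advance. For $z\in(0,1)$, put $t_j(z)=\inf\{s\ge0:U_j(s)<z\}$. These times are independent across arms.

\begin{property}\label{prop:survive}
If $z<q_j$, then $\Prb(t_j(z)<\infty)\le e^{-w_j(q_j-z)}$.
\end{property}

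\begin{property}\label{prop:wald}
If $z>q_j$, then $\E\,t_j(z)\le2w_j/(z-q_j)$.
\end{property}

\begin{property}\label{prop:near}
If $y\ge b^{-1/2}$ and $z\ge q_j-y$, then $\E\min\{t_j(z),b\}\le128\,w_j\,y\,b$.
\end{property}

\section{The \BLR\ Algorithm and Regret Analysis}\label{sec:alg}

\subsection{The \BLR\ Algorithm}

The core of the algorithm is \Rei\ (Algorithm~\ref{alg:rei}), which plays $n$ tasks of length $L\ge3$ on $K$ available arms. In each task it runs \Idx\ twice. The first run nominates an arm, and the second supplies a baseline. The nominee is credited with the amount by which it beats the baseline, and all weights decay.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{number of arms $K$, task length $L$, number of tasks $n$, parameter $\rho\ge1$}
Set $b=\lfloor L/3\rfloor$, $\tau=b/(256\rho^2)$, and $w_j=\tau/n$ for all $j\in[K]$\;
\For{each task}{
Run $\Idx(w,b)$, and let $I$ be the arm pulled in a uniformly random one of its rounds\;
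Run $\Idx(w,b)$ afresh with new bonuses, and let $v_0$ be its average reward\;
Pull $I$ in the remaining $L-2b$ rounds, and let $v_1$ be their average reward\;
Set $h=(v_1-v_0)_+$\;
For all $j\in[K]$, update $\displaystyle\frac1{w_j}\leftarrow\frac{1-\frac h2\one\{I=j\}}{w_j}+\frac1\tau$\;
}
\caption{\Rei}\label{alg:rei}
\end{algorithm}

The algorithm $\BLR(\rho)$ keeps a separate copy of \Rei\ for each epoch. Copy $i$ has $L=L_i$ and uses the first $K=\lfloor L_i/\rho\rfloor$ arms. Its $\ell$th task is epoch $i$ of question $\ell$. In an epoch with $L_i<3$ or $K=0$, the algorithm pulls arm $1$.

An additive update of $1/w_j$ is a form of mirror descent with the log-barrier \cite{FLLST16}. Crediting an action with its advantage over a baseline is familiar from policy gradient methods \cite{Wil92}. What makes these ideas work here without a gap assumption is Lemma~\ref{lem:share} below.

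\subsection{Regret Analysis of \BLR}

Consider one run of $\Idx(w,b)$. Let $J$ be any best arm, let $\Delta_j=q_J-q_j$, and let $N_j$ count the pulls of arm $j$. Define
\[
r=\frac1b\sum_j\Delta_j\,\E N_j,\qquad\pi=\frac{\E N_J}{b},\qquad W(x)=\sum_{j:\Delta_j\le x}w_j .
\]
Thus $r$ is the regret per round and $\pi$ is the share of arm $J$. The first lemma follows the pattern of the analysis of MOSS \cite{AB09}. It shows that the weights of all nearly optimal arms act together.

\begin{lemma}\label{lem:index}
For every $x\ge0$, we have $r\le4\|w\|/b+2x+2/W(x)$.
\end{lemma}

\begin{proof}
Let $\lambda\ge0$ be the smallest index at which a pull is made. If $\lambda<z$, then at some moment every index is below $z$, so every $t_j(z)$ is finite. For $x<y<q_J$, Property~\ref{prop:survive} and independence give
\[
\Prb(\lambda<q_J-y)\le\prod_{j:\Delta_j\le x}e^{-w_j(y-\Delta_j)}\le e^{-W(x)(y-x)} .
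\]
Integrating over $y$ gives $\E(q_J-\lambda)_+\le x+1/W(x)$.

For an arm with $\Delta_j>0$, put $z_j=q_j+\Delta_j/2$. If $N_j>t_j(z_j)$, then the arm was pulled at an index below $z_j$, and so $\Delta_j<2(q_J-\lambda)$. In all cases,
\[
\Delta_jN_j\le\Delta_j\,t_j(z_j)+2N_j(q_J-\lambda)_+ .
\]
The first term has mean at most $4w_j$ by Property~\ref{prop:wald}. Sum over these arms and divide by $b$.
\end{proof}

The next lemma is the key step. If the regret is too large to be explained by the cost of exploration, then $J$ is nominated often relative to its weight. This holds however small that weight is and however many arms are tied with $J$.

\begin{lemma}\label{lem:share}
If $r\ge\max\{64\|w\|/b,\ 2^{12}/\sqrt b\}$, then $\pi\ge2^{-14}\,w_J\,r$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:index} with $x=r/4$ gives $r\le r/16+r/2+2/W(r/4)$. Hence $W(r/4)\le8/r$. Put $y=2^{-12}r\ge b^{-1/2}$ and $z=q_J-y\in(0,1)$.

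For the arms with $\Delta_j\le r/4$, Property~\ref{prop:near} gives
\[
\sum_{j:\Delta_j\le r/4}\E\min\{t_j(z),b\}\le128\cdot\frac8r\cdot yb=\frac b4 .
\]
Every other arm has $z-q_j\ge r/8$, so Property~\ref{prop:wald} gives
\[
\sum_{j:\Delta_j>r/4}\E\,t_j(z)\le\frac{16\|w\|}r\le\frac b4 .
\]
On the event $t_J(z)=\infty$, no pull is made at an index below $z$. On this event we therefore have $N_J\ge b-\sum_{j\ne J}\min\{t_j(z),b\}$. The right side is independent of $t_J(z)$ and has mean at least $b/2$. By Property~\ref{prop:survive},
\[
\pi\ge\tfrac12\Prb(t_J(z)=\infty)\ge\tfrac12\big(1-e^{-w_Jy}\big)\ge\tfrac14w_Jy ,
\]
where the last step uses $w_Jy\le W(r/4)\,y\le1$.
\end{proof}

We now analyse \Rei. Each task may be chosen after seeing the play on earlier tasks. Task $\ell$ comes with a hidden tag $J_\ell$, fixed when the task is chosen, which is either one of its best arms or the symbol $\bot$. For $j\in[K]\cup\{\bot\}$, put $p_j=\frac1n\sum_\ell\Prb(J_\ell=j)$.

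\begin{lemma}\label{lem:rei}
The total regret of \Rei, measured in each task against the best of the $K$ arms, is at most
\[
C\Big(\rho\,n\sum_{j=1}^K\psi(Lp_j)+n\sqrt L+nL\,p_\bot+\frac{KL}{\rho^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $w_\ell$, $I_\ell$ and $h_\ell$ be the values used in task $\ell$. Let $\E_\ell$ denote expectation given the past and given task $\ell$ with its tag. Let $r_\ell$ be the regret per round of $\Idx(w_\ell,b)$ on this task, and let $\pi_\ell$ be the share of $J_\ell$ when $J_\ell\ne\bot$. The nominee has conditional expected gap $r_\ell$. So the total regret is $L\sum_\ell\E r_\ell$.

Put $\delta_\ell=r_\ell$ if $J_\ell\ne\bot$ and the hypothesis of Lemma~\ref{lem:share} holds, and $\delta_\ell=0$ otherwise. Then
\begin{equation}\label{eq:split}
r_\ell\le\frac{64\|w_\ell\|}b+\frac{2^{12}}{\sqrt b}+\delta_\ell+\one\{J_\ell=\bot\}.
\end{equation}
We control $\delta_\ell$ by tracking $1/w_j$, and $\|w_\ell\|$ by tracking $\ln w_j$. Since $h_\ell\in[0,1]$, the update ensures that $\tau/(2n)\le w_{\ell,j}\le\tau$ for all $\ell\le n+1$.

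\medskip\noindent\textbf{Step 1 (a frequently best arm is rarely neglected).}
The initial value of $1/w_j$ is $n/\tau$, and its final value is positive. Summing its updates gives
\begin{equation}\label{eq:recip}
\sum_{\ell=1}^n\frac{h_\ell\one\{I_\ell=j\}}{w_{\ell,j}}\le\frac{4n}\tau .
\end{equation}
Suppose that $J_\ell=j$. Then $I_\ell=j$ with conditional probability $\pi_\ell$. The second run is independent of the first, so given this event $v_1-v_0$ has mean $r_\ell$. Jensen's inequality and Lemma~\ref{lem:share} yield
\[
\E_\ell\,\frac{h_\ell\one\{I_\ell=j\}}{w_{\ell,j}}\ge\frac{\pi_\ell r_\ell}{w_{\ell,j}}\ge2^{-14}\delta_\ell^2 .
\]
All terms in \eqref{eq:recip} are non-negative, so $\sum_\ell\E[\delta_\ell^2\one\{J_\ell=j\}]\le2^{16}n/\tau$. By the Cauchy--Schwarz inequality and $\delta_\ell\le1$,
\begin{equation}\label{eq:delta}
L\sum_\ell\E\big[\delta_\ell\one\{J_\ell=j\}\big]\le nL\min\Big\{p_j,\ 2^8\sqrt{p_j/\tau}\Big\}\le C\rho\,n\,\psi(Lp_j).
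\end{equation}
The last step uses $b\ge L/5$.

\medskip\noindent\textbf{Step 2 (weights are paid for by regret).}
The update gives
\[
\frac{w_{\ell,j}}{w_{\ell+1,j}}=1-\frac{h_\ell}2\one\{I_\ell=j\}+\frac{w_{\ell,j}}\tau\ge\Big(1-\frac{h_\ell}2\one\{I_\ell=j\}\Big)\Big(1+\frac{w_{\ell,j}}\tau\Big).
\]
For $x\in[0,1]$ we have $\ln(1-x/2)\ge-x$ and $\ln(1+x)\ge x/2$. Take logarithms and sum over $\ell$ and $j$. For each $j$ the left side sums to at most $\ln2$, so
\[
\sum_\ell\|w_\ell\|\le2\tau\Big(K+\sum_\ell h_\ell\Big).
\]
Let $\bar q$ be the average quality of the arms pulled in the second run, and let $q^\star$ be the best quality in the task. Then
\[
h_\ell\le|v_1-q_{I_\ell}|+(q^\star-\bar q)+|\bar q-v_0| .
\]
The middle term has conditional mean $r_\ell$. Each of the other terms is the absolute value of an average of at least $b$ martingale differences of variance at most $1/4$. Hence $\E_\ell h_\ell\le r_\ell+1/\sqrt b$. Since $128\tau/b=1/(2\rho^2)\le1/2$, we obtain
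\begin{equation}\label{eq:weights}
\frac{64}b\sum_\ell\E\|w_\ell\|\le\frac K{2\rho^2}+\frac12\sum_\ell\E r_\ell+\frac n{2\sqrt b}.
\end{equation}

\medskip\noindent\textbf{Step 3 (conclusion).}
Sum \eqref{eq:split} over $\ell$, take expectations, and insert \eqref{eq:weights}. Move $\frac12\sum_\ell\E r_\ell$ to the left side and multiply by $2L$. The lemma now follows from \eqref{eq:delta}.
\end{proof}

\begin{theorem}\label{thm:blr}
Let each of $n$ questions be chosen in any way, possibly after seeing the play on earlier ones. Let $X_\ell$ be the label of question $\ell$, and put $p_j=\frac1n\sum_\ell\Prb(X_\ell=j)$. Without seeing any label, $\BLR(\rho)$ has total regret at most
\[
C\big(\rho\,n\,\Psi(p)+T^2/\rho^3\big).
\]
For $\rho=\max\{1,(T^{3/2}/n)^{1/4}\}$, this is at most $C\rho\,n\,\Psi(p)$.
\end{theorem}

\begin{proof}
Consider epoch $i$, with $K=\lfloor L_i/\rho\rfloor$. Tag question $\ell$ by $X_\ell$ if $X_\ell\le K$, and by $\bot$ otherwise. In the first case, arm $X_\ell$ is a best available arm throughout the epoch, so the regret is the one bounded in Lemma~\ref{lem:rei}. In the second case, the regret in the epoch is at most $L_i$, and $L_i<\rho X_\ell$. Let $X$ have law $p$. The total regret in epoch $i$ is at most
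\[
C\Big(\rho\,n\sum_j\psi(L_ip_j)+n\sqrt{L_i}+nL_i\,\Prb(L_i<\rho X)+\frac{L_i^2}{\rho^3}\Big).
\]
This bound holds trivially if $L_i<3$ or $K=0$. Property~\ref{prop:epochs} gives $\sum_iL_i\one\{L_i<\rho X\}\le3\rho X$ and bounds the sums of the other three terms. Together with \eqref{eq:floor}, this proves the first claim. The stated choice of $\rho$ satisfies $T^2/\rho^3\le\rho\,n\sqrt T\le\rho\,n\,\Psi(p)$.
\end{proof}

\subsection{Regret Analysis with Labels}

When labels are available, it is enough to set the weights once.

\begin{theorem}\label{thm:labels}
For every arrival law $p$ and every $P\in\cP(p)$, the following bounds on the regret per question are attainable.
\begin{enumerate}
\item[(a)] $C\,\Psi(p)$, by an algorithm that knows $p$.
\item[(b)] $C\max\{1,\sqrt{T/m}\}\,\Psi(p)$, by an algorithm that knows only $m\ge1$ archived labels.
\item[(c)] $C\,T^{1/4}\sqrt{\ln T}\,\Psi(p)$, by an algorithm with no information about $p$.
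\end{enumerate}
\end{theorem}

\begin{proof}
In an epoch of length $L$, run $\Idx(w,L)$ on the first $L$ arms, with weights specified below. The epochs with $L<X$ cost at most $3X$ in total. In any other epoch, Lemma~\ref{lem:index} with $x=0$ bounds the regret by
\begin{equation}\label{eq:fixedw}
C\big(\|w\|+L\min\{1,1/w_X\}\big).
\end{equation}
In each case we bound the mean of \eqref{eq:fixedw} and sum over the epochs by Property~\ref{prop:epochs}.

\medskip\noindent\textbf{Case (a).}
Take $w_j=\sqrt{Lp_j}$ if $Lp_j\ge1$, and $w_j=0$ otherwise. Both $w_j$ and $Lp_j\min\{1,1/w_j\}$ are at most $\psi(Lp_j)$.

\medskip\noindent\textbf{Case (b).}
Use the same weights with $s_j/m$ in place of $p_j$, where $s_j$ is the number of archived labels equal to $j$. By concavity, $\E w_j\le\E\psi(Ls_j/m)\le\psi(Lp_j)$. Also,
\[
\min\{1,1/w_j\}=\min\Big\{1,\sqrt{\frac m{Ls_j}}\Big\}\le\max\Big\{1,\sqrt{\frac mL}\Big\}\sqrt{\frac2{s_j+1}} .
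\]
The binomial variable $s_j$ satisfies $\E[1/(s_j+1)]\le1/(mp_j)$. By Jensen's inequality,
\[
Lp_j\,\E\min\{1,1/w_j\}\le\sqrt2\,\max\{1,\sqrt{L/m}\}\sqrt{Lp_j}.
\]
The left side is also at most $Lp_j$, so it is at most $\sqrt2\max\{1,\sqrt{T/m}\}\,\psi(Lp_j)$. The claim follows because the archive is independent of the live question.

\medskip\noindent\textbf{Case (c).}
Take $w_j=\sqrt{LT}/(\rho j)$ with $\rho=T^{1/4}\sqrt{\ln T}$. Then $\|w\|\le\sqrt{LT}(1+\ln T)/\rho$ and $L/w_X=\rho X\sqrt{L/T}$. The total is at most $C(T\ln T/\rho+\rho\,\E X)=C\rho(\sqrt T+\E X)$. Now use \eqref{eq:floor}.
\end{proof}

\subsection{The Optimal Ratio}

\begin{theorem}\label{thm:main}
If $\max\{m,n\}\ge\sqrt T$, then, with absolute implied constants,
\[
\rho^\star(T,m,n)=\Theta\Big(\max\Big\{1,\ \min\big\{(T/m)^{1/2},\ (T^{3/2}/n)^{1/4}\big\}\Big\}\Big).
\]
If $\max\{m,n\}<\sqrt T$, then $c\,T^{1/4}\le\rho^\star(T,m,n)\le C\,T^{1/4}\sqrt{\ln T}$.
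\end{theorem}

\begin{proof}
By Theorems~\ref{thm:oraclelower} and~\ref{thm:labels}(a), $V(p)=\Theta(\Psi(p))$ for all non-degenerate $p$. The minimum of $(T/m)^{1/2}$ and $(T^{3/2}/n)^{1/4}$ is at most $T^{1/4}$ exactly when $\max\{m,n\}\ge\sqrt T$. So Theorem~\ref{thm:lower} gives both lower bounds. For the upper bounds, use whichever of Theorems~\ref{thm:blr}, \ref{thm:labels}(b) and~\ref{thm:labels}(c) gives the smallest ratio. This choice depends only on $T$, $m$ and $n$.
\end{proof}

\subsection{Important Observations}

\begin{observation}
For $\sqrt T\le m\le T$, the two terms in Theorem~\ref{thm:main} are equal when $n=m^2/\sqrt T$. This is the number of unlabelled questions that $m$ labels are worth. At $m=T$, each label does the work of $\sqrt T$ unlabelled questions.
\end{observation}

\begin{observation}
In the worst case, the two kinds of data do not reinforce each other. When $\max\{m,n\}\ge\sqrt T$, it is optimal up to a constant to learn from one of them and to ignore the other.
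\end{observation}

\begin{observation}\label{obs:full}
Under $P_u$, the label of a question determines all of its reward distributions. Theorem~\ref{thm:main} is therefore unchanged if the archive records the exact quality of every answer.
\end{observation}

\section{Extensions}\label{sec:ext}

\subsection{Labels Revealed after Each Question}

Suppose that there is no archive, but that the label of each live question is revealed when the question ends. Let $\rho^\star_{\mathrm{lab}}(T,n)$ be the optimal ratio in this model.

\begin{theorem}\label{thm:hindsight}
For $n\ge\sqrt T$, we have $\rho^\star_{\mathrm{lab}}(T,n)=\Theta\big(\max\{1,(T/n)^{1/2}\}\big)$.
\end{theorem}

\begin{proof}
The first question costs at most $T\le\sqrt T\,\Psi(p)$. On question $\ell\ge2$, apply Theorem~\ref{thm:labels}(b) with $m=\ell-1$. The total regret is at most $C(n+\sqrt{nT})\Psi(p)$.

For the lower bound, put $\rho=\frac16\sqrt{T/n}\le\frac16T^{1/4}$. If $\rho<4$, use Theorem~\ref{thm:oraclelower}. Otherwise take the family $P_u$ from the proof of Theorem~\ref{thm:lower} with this $\rho$. By Observation~\ref{obs:full}, the play on earlier questions can be simulated from their labels. The play on any one question is thus an algorithm for a single live question with an archive of at most $n$ labels. By Lemma~\ref{lem:spikes}, its regret averaged over $u$ is at least $\rho\sqrt T/128$. Sum over the questions and recall that $\Psi(p)\le5\sqrt T$.
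\end{proof}

With $n=T$ questions, the optimal ratio is thus $\Theta(1)$ if labels are revealed and $\Theta(T^{1/8})$ if they are not.

\subsection{A Fixed Set of Arms}

Consider $n$ ordinary stochastic bandit tasks of length $L\ge3$ on the same $K$ arms. Designate a best arm in each task, and let $p_j$ be the expected fraction of tasks in which arm $j$ is designated. Put $\Phi(p)=\sum_j\psi(Lp_j)\ge\sqrt L$.

\begin{theorem}\label{thm:fixed}
\begin{enumerate}
\item[(a)] For every $\rho\ge1$ and every adaptively chosen sequence of tasks, \Rei\ has total regret at most $C(\rho\,n\,\Phi(p)+KL/\rho^2)$. For $\rho=\max\{1,(K\sqrt L/n)^{1/3}\}$, this is at most $C\rho\,n\,\Phi(p)$.
\item[(b)] Let $K\ge L$, and suppose that $\rho=\frac1{64}\min\{\sqrt L,(K\sqrt L/n)^{1/3}\}\ge1$. Then every algorithm has total regret at least $c\rho\,n\,\Phi(p)$ on some i.i.d.\ sequence of tasks.
\end{enumerate}
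\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:rei} with $p_\bot=0$.

For part (b), note that the condition $2+dg\le T/2$ in Lemma~\ref{lem:spikes} served only to make the arms available in time. On a fixed set of arms, the lemma holds with $T=L$ under the condition $2+dg\le K$. Take $m=0$, $\varepsilon=\rho^2/L$, $d=\lfloor\sqrt L/\rho\rfloor$ and $g=\lfloor(K-2)/d\rfloor$. Since $K\ge L\ge64^2$, we have $g\ge K\rho/(2\sqrt L)$. Then
\[
d\varepsilon\le\frac1{64},\qquad L\varepsilon=\rho^2\le\frac{\rho\sqrt L}{64}\le\frac g{16},\qquad nL\varepsilon^2=\frac{n\rho^4}L\le\frac{K\rho}{64^3\sqrt L}\le\frac g{16}.
\]
So the regret is at least $n\rho\sqrt L/128$ for some $u$, whereas $\Phi(p)\le3\sqrt L$.
\end{proof}

For $K\ge L$, order $K\sqrt L$ tasks are therefore necessary and sufficient for regret $O(n\Phi(p))$. For any $K$, suppose that some unknown set of $k$ arms contains a best arm of every task, with $k$ known. Designating those arms gives $\Phi(p)\le\sqrt{kL}$. Part (a) with $\rho^3=\max\{1,K\sqrt L/(n\sqrt k)\}$ then gives regret
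\begin{equation}\label{eq:sparse}
O\big(n\sqrt{kL}+(kK)^{1/3}(nL)^{2/3}\big).
\end{equation}

\section{Additional Related Work}\label{sec:related}

The model, the role of the best arm's arrival time, and the idea of estimating it from labelled questions are due to Ghalme et al.\ \cite{GDJGN}. They estimate one parameter of an exponential or Pareto tail. Later work studies a single instance with arriving arms, using similarity graphs \cite{Qi25} or the screening of new arrivals \cite{ZXY26}.

Lattimore \cite{Lat15} characterized the worst-case regrets that can be guaranteed simultaneously against different arms of a fixed set. The second term of $\Psi$ is essentially a consequence of his ideas, and we use the formula for $V(p)$ only as a benchmark. Within a single instance, adapting to an unknown level of difficulty often has a polynomial price \cite{Had19,ZN20}. Theorem~\ref{thm:main} shows how quickly such a price falls as instances accumulate.

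The closest work on sequences of tasks concerns a fixed set of arms. Osadchiy, Levy and Meir \cite{OLM22} adapt to the empirical distribution of the best arms, assuming a gap in every task. Khodak et al.\ \cite{Kho23} adapt to the entropy of the \emph{estimated} best arms in general, and to that of the true best arms under a gap assumption. Theorem~\ref{thm:fixed} concerns the true best arms and needs no gap. For a set of $k$ good arms, Azizi et al.\ \cite{Azi22} prove the gap-free bound $\tilde O(nk^{3/2}\sqrt L+k^{4/3}K^{1/3}n^{2/3}L)$, and better bounds when the best arms can be identified. The bound \eqref{eq:sparse} improves both terms of their gap-free result. These three papers also treat adversarial rewards, and \cite{Azi22} allows comparator arms that are not optimal. We do neither.

Basu et al.\ \cite{BKZS21} learn a parametric prior over entire reward vectors. Bacchiocchi et al.\ \cite{BCMS26} study queries that reveal the best action of a round within one task. Our labels describe other tasks, and they help only through the arrival law.

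\section{Discussion and Future Work}\label{sec:discussion}

We have found the exchange rate between labelled and unlabelled questions in ballooning bandits. The arrival law can be exploited, up to a constant factor, without ever observing an arrival time of a best arm. In the worst case this takes $\sqrt T$ times as many questions as it does with labels.

Some problems remain open. Our bounds differ by a factor $\sqrt{\ln T}$ when both $m$ and $n$ are below $\sqrt T$. For a fixed set of arms, we have proved a matching lower bound only when $K\ge L$. Lemma~\ref{lem:share} relies on independent rewards, and we do not know whether it has an adversarial counterpart. Finally, our constants are large and we have run no simulations, so the practical tuning of \BLR\ remains to be studied.

\appendix
\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Property~\ref{prop:epochs}]
We have $T_{i+1}=\lceil T_i/2\rceil\ge L_i$, so the first $L_i$ arms have arrived when epoch $i$ starts. The epoch ends in round $T_i\le2L_i+1\le3L_i$, which proves the second claim. If $T_i\ge2$, then $T/2^i>1$, and so $L_i\le T_i/2\le T/2^i$. The three sums are now bounded by geometric series, using $\psi(\alpha x)\le\sqrt\alpha\,\psi(x)$ for $\alpha\le1$.
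\end{proof}

For the remaining properties we drop the subscript $j$ and condition on the bonus $B$. If $B=0$, then $t(z)=0$, and each conditional bound below holds trivially. If $B\ge1$, then $t=t(z)$ is the first time at which the random walk
\[
H_s=B+Y(s)-zs
\]
is negative. Its steps lie in $[-1,1]$ and have mean $q-z$. In particular $H_{\min\{t,s\}}\ge-1$ for all $s$.

\begin{proof}[Proof of Property~\ref{prop:survive}]
Put $y=q-z\in(0,3/4]$. By Hoeffding's lemma, a step $\xi$ satisfies $\E e^{-8y\xi}\le e^{-8y^2+(8y)^2/8}=1$. So $e^{-8yH_s}$ is a non-negative supermartingale, and Ville's maximal inequality gives $\Prb(t<\infty\mid B)\le e^{-8yB}$. Averaging over the Poisson variable $B$ gives $\exp(-w(1-e^{-8y}))$. By concavity, $1-e^{-8y}\ge y$ on $[0,3/4]$.
\end{proof}

\begin{proof}[Proof of Property~\ref{prop:wald}]
Optional stopping gives $-1\le B-(z-q)\,\E[\min\{t,s\}\mid B]$. Letting $s\to\infty$ and using $B+1\le2B$ gives $\E[t\mid B]\le2B/(z-q)$. Now average over $B$.
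\end{proof}

\begin{proof}[Proof of Property~\ref{prop:near}]
Put $\sigma=\min\{t,b\}$. It suffices to show that $\E[\sigma\mid B]\le128\,yBb$. This is immediate if $y>1/32$, so assume that $\theta=32y\le1$.

A step $\xi$ has $\E\xi\le y$ and $\E\xi^2\ge q(1-q)\ge3/16$. Since $e^{-x}\ge1-x+x^2/3$ for $|x|\le1$,
\[
\E e^{-\theta\xi}\ge1-\theta y+\theta^2/16=1+\gamma,\qquad\text{where }\gamma=32y^2 .
\]
Hence $e^{-\theta H_s}(1+\gamma)^{-s}$ is a submartingale. Stopping it at $\sigma$ and using $H_\sigma\ge-1$ gives $e^{-\theta B}\le e^{\theta}\,\E[(1+\gamma)^{-\sigma}\mid B]$. Therefore
\[
\E\big[1-(1+\gamma)^{-\sigma}\mid B\big]\le\theta(B+1)\le64\,yB .
\]
The function $s\mapsto1-(1+\gamma)^{-s}$ is concave and vanishes at $0$. It is at least $1/2$ at $s=b$, because $\gamma b\ge1$. So it is at least $s/(2b)$ on $[0,b]$, and the claim follows.
\end{proof}

\end{document}
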